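# Two-Sample IV: Sharp Bounds on the Weak-Instruments Bias and an Effective F-Test without the Nagar Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak instruments are commonly said to bias two-sample two-stage least squares towards zero. We ask whether this survives heteroskedasticity or heterogeneity of the samples, and how large the bias can be at a given concentration parameter $\mu^2$. With one regressor, at least two instruments and a weight matrix with a nonrandom limit, the weak-instruments limit of the estimator has mean $m\beta$, where $0<m<1.285$. We characterize the designs in which $m$ can exceed one. For $\mu^2\ge 4.52$, the exact range of $m$ over all designs runs from $\mu^2/(1+\mu^2)$ to a function given by Dawson's integral. This yields an effective $F$-test for the bias itself, in place of its Nagar approximation. For a 10% bias at the 5% level, the smallest critical value valid in all designs is 28.77, against 23.11 for the Nagar bias. The bound 1.285 extends to several regressors in overidentified models with Kronecker first-stage variance, and fails without that structure. The mean of the efficient two-step estimator can have the wrong sign.

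## 1 Introduction

Two-sample instrumental variables methods go back to Klevmarken (1982) and Angrist and Krueger (1992). They combine a reduced form estimated in one sample with a first stage estimated in another, most often through two-sample two-stage least squares (ts2sls), see Inoue and Solon (2010). Because the samples are independent, first-stage noise acts like measurement error. Weak instruments are therefore understood to attenuate the estimate (Angrist and Krueger, 1995; Choi, Gu and Shen, 2018), which would make it err on the side of caution.

The closest work to ours is Kasenally, Guan and Windmeijer (2026), henceforth KGW. They measure the bias of ts2sls as a proportion of $\beta$. Under homoskedasticity and homogeneous samples they show that the critical values of Stock and Yogo (2005) apply to this proportion. For other designs they build an effective $F$-test, following Montiel Olea and Pflueger (2013) and Windmeijer (2025). That test rests on three approximations: a Nagar expansion for the bias, a ratio of expectations for the benchmark bias, and a fitted distribution for the critical value.

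We ask what can be said about the bias without these approximations. Section 3 treats one regressor and at least two instruments. The mean always has the sign of $\beta$, but it can overshoot. The overshoot is below 28.5% in every design, and we give the sharp bound as a function of instrument strength. In the other direction, the benchmark of KGW turns out to be an exact and sharp bound on attenuation once $\mu^2\ge2$.

Section 4 converts these bounds into a test. The search for the least favourable first stage reduces to a plane, whatever the number of instruments, and the critical value has a closed form. Section 5 shows that the difference matters: with two instruments, the nominal 5% Nagar test can declare the instruments strong with probability 0.47 when the bias exceeds 10%. Section 6 considers several regressors and the two-step estimator. Proofs are in the Appendix.

Skeels and Windmeijer (2018) obtain the exact bias in the homoskedastic one-sample model. Lewis and Mertens (2025) extend the robust test to several regressors, again through the Nagar bias, and note the weakness of that approximation when there are few overidentifying restrictions. In Mendelian randomization, the factor $\mu^2/(1+\mu^2)$ appears as an approximation in Zhao et al. (2020) and as a many-instrument limit in Ye, Shao and Kang (2021). Our starting integral is of a standard type (Sawa, 1972; Magnus, 1986). To our knowledge, its extremes over heteroskedastic designs have not been determined before.

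## 2 Model

The model is $y=x\beta+u$, $x=z'\pi_x+v$, with $k$ instruments and with covariates partialled out. Sample 1 gives the OLS estimator $\hat\pi_{y,1}$ of $\pi_y=\pi_x\beta$, and sample 2 gives the OLS estimator $\hat\pi_{x,2}$ of $\pi_x$. Their robust variance estimators are $\hat V_{r,y}$ and $\hat V_{r,x}$. We use the asymptotics of Staiger and Stock (1997).

**Assumption 1.** The samples are independent, $n_1/n_2$ has a positive finite limit, and $\pi_x=c/\sqrt{n_2}$ with $c\neq0$. For positive definite $\Sigma_1$ and $\Sigma_2$,
$$\sqrt{n_2}\,\hat\pi_{y,1}\xrightarrow{d}\psi_y\sim\mathcal N(\beta c,\Sigma_1),\qquad \sqrt{n_2}\,\hat\pi_{x,2}\xrightarrow{d}\psi_x\sim\mathcal N(c,\Sigma_2),$$
$n_2\hat V_{r,y}\xrightarrow{p}\Sigma_1$ and $n_2\hat V_{r,x}\xrightarrow{p}\Sigma_2$.

**Assumption 2.** $k\ge2$, and the weight matrix satisfies $\Omega_n\xrightarrow{p}\Omega$, with $\Omega$ nonrandom and positive definite.

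The estimator and its effective $F$-statistic are
$$\hat\beta=\frac{\hat\pi_{x,2}'\Omega_n\hat\pi_{y,1}}{\hat\pi_{x,2}'\Omega_n\hat\pi_{x,2}},\qquad \hat F_{\rm eff}=\frac{\hat\pi_{x,2}'\Omega_n\hat\pi_{x,2}}{\operatorname{tr}(\hat V_{r,x}\Omega_n)}.$$
For ts2sls, $\Omega_n=Z_1'Z_1/n_1$. Put
$$\gamma_1=\Omega^{1/2}\psi_y,\quad \gamma_2=\Omega^{1/2}\psi_x,\quad \kappa=\Omega^{1/2}c,\quad V=\Omega^{1/2}\Sigma_2\Omega^{1/2}.$$
Then $\gamma_2\sim\mathcal N(\kappa,V)$ is independent of $\gamma_1$, and
$$\hat\beta\xrightarrow{d}\tilde\beta=\frac{\gamma_2'\gamma_1}{\gamma_2'\gamma_2},\qquad \hat F_{\rm eff}\xrightarrow{d}\frac{\gamma_2'\gamma_2}{\operatorname{tr}V}.$$
Since $k\geq2$, $\mathbb E\|\gamma_2\|^{-1}$ is finite. Hence
$$\mathbb E[\tilde\beta]=m\beta,\qquad m=m(\kappa,V)=\mathbb E\left[\frac{\kappa'\gamma_2}{\gamma_2'\gamma_2}\right].$$

The proportional bias is $PB=|m-1|$. Throughout, bias refers to the mean of the limit $\tilde\beta$. When the summary statistics are exactly normal and the weights are fixed, as in the usual model for inverse-variance weighting in Mendelian randomization, it is also the finite-sample bias.

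Let $\lambda_1\ge\dots\ge\lambda_k>0$ be the eigenvalues of $V$, with orthonormal eigenvectors $e_1,\dots,e_k$, and define
$$\mu^2=\frac{\kappa'\kappa}{\operatorname{tr}V},\qquad \ell=\frac{\lambda_1}{\operatorname{tr}V}.$$
For ts2sls under homoskedasticity and homogeneity, $V\propto I_k$. Dropping either assumption allows a general $V$.

## 3 Direction and Size of the Bias

Define
$$D(a)=\frac a2\int_0^1\frac{e^{-au/2}}{\sqrt{1-u}}\,du=\sqrt a\,e^{-a/2}\int_0^{\sqrt a}e^{t^2/2}\,dt .$$
This equals $2x$ times Dawson's integral at $x=\sqrt{a/2}$. The function $D$ rises to a maximum at a point $a^*$ and then falls to 1, see Appendix A.1. The maximum corresponds to the inflection point of Dawson's integral, $x=1.501975\ldots$ (Abramowitz and Stegun, 1964, Section 7.1). Thus
$$a^*=4.5118\ldots,\qquad D(a^*)=1.2847\ldots$$

**Theorem 1.** *Under Assumptions 1 and 2:*

(i) $0<m<D(\max\{\mu^2/\ell,\,a^*\})\le D(a^*)$.

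(ii) *For a given $V$, $m(\kappa,V)\le1$ for all $\kappa$ if and only if $\operatorname{tr}V\ge2\lambda_1$.*

(iii) *If $\mu^2\ge2$, then $m>\mu^2/(1+\mu^2)$. This bound is approached by $V\propto I_k$ as $k\to\infty$.*

(iv) *For each $\mu^2\ge a^*$, the set of values of $m$ over all $k\geq 2$, $V$ and $\kappa$ with that concentration parameter is the interval*
$$\left(\frac{\mu^2}{1+\mu^2},\ D(\mu^2)\right).$$
*The upper end is approached for every $k\ge2$.*

Attenuation is therefore guaranteed exactly when no direction carries more than half of the weighted first-stage noise. With two instruments this requires $V\propto I_2$. The same eigenvalue condition is familiar from Stein estimation (Bock, 1975), and it is where the Nagar expression of KGW can change sign.

Overshooting occurs when the signal lies along a dominant noise direction. The estimator then resembles a single ratio, and convexity of the reciprocal inflates its mean. At $\mu^2=10$, part (iv) gives $0.909<m<1.158$. The largest bias at this strength is thus away from zero.

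KGW obtain $-\beta/(1+\mu^2)$ by replacing the expectation of a ratio with a ratio of expectations. Part (iii) shows that this quantity bounds the attenuation. We do not claim that the constant 2 in (iii) is the smallest possible.

## 4 Weak-Instruments Test

### 4.1 The exact threshold

Fix a tolerance $0<\tau<D(a^*)-1$. We test $H_0:PB>\tau$. The largest concentration parameter compatible with this null is
$$d_\tau(V)=\sup\left\{\kappa'\kappa/\operatorname{tr}V:\ |m(\kappa,V)-1|>\tau\right\}.$$
The Nagar test uses $(1-2\lambda_k/\operatorname{tr}V)/\tau$ in its place, which is below $1/\tau$. Let $a_\tau>a^*$ solve $D(a_\tau)=1+\tau$.

**Theorem 2.** *Let $k\ge2$ and let $V$ be positive definite.*

(i) *For every $\kappa$ there is $\rho\ge\|\kappa\|$ with $m(\kappa,V)\le m(\rho e_1,V)$.*

(ii) *On every sphere $\|\kappa\|=\rho$, the minimum of $m$ is attained in the plane spanned by $e_1$ and $e_k$.*

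(iii) *The value of $d_\tau(V)$ is unchanged if $\kappa$ is restricted to this plane. Moreover,*
$$d_\tau(V)\le\max\{1/\tau-1,\ \ell a_\tau\},\qquad \sup_V d_\tau(V)=a_\tau\ge1+1/\tau .$$

The factor $m$ is the one-dimensional integral (A.1). Computing $d_\tau(V)$ therefore takes a search over two scalars, for any $k$. The bound in (iii) avoids the search altogether.

### 4.2 Critical values

Let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution $\Phi$, and define
$$cv(\alpha,l,d)=\left(\sqrt{d+1-l+l\,\Phi\big(-\sqrt{d/l}\big)}+z_\alpha\sqrt l\right)^2.$$
Let $\hat V=n_2\Omega_n^{1/2}\hat V_{r,x}\Omega_n^{1/2}$ and $\hat\ell=\lambda_{\max}(\hat V)/\operatorname{tr}\hat V$. Both $\hat\ell$ and $d_\tau(\hat V)$ are invariant to the scale of $\hat V$, so for ts2sls they can be computed from the summary statistics used by KGW.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $0<\alpha\le0.15$.*

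(i) *If $d\ge\max\{1,\mu^2\}$ and $\ell\le l\le1$, then $P\big(\gamma_2'\gamma_2/\operatorname{tr}V>cv(\alpha,l,d)\big)\le\alpha$.*

(ii) *Let $\hat d\ge\max\{1,d_\tau(\hat V)\}$. At every point of $H_0$,*
$$\limsup P\big(\hat F_{\rm eff}>cv(\alpha,\hat\ell,\hat d)\big)\le\alpha .$$

(iii) *The constant critical value $cv(\alpha,1,a_\tau)$ has asymptotic level $\alpha$ for every $k$ and $V$. For each $k\ge2$, no constant below $(\sqrt{a_\tau}+z_\alpha)^2$ has level $\alpha$ for all $V$.*

For $\tau=0.1$ and $\alpha=0.05$, the two constants in (iii) differ by less than $0.001$, and both round to 28.77. The test in (ii) adapts to the design. It is valid, but we do not claim that it is optimal for a given $V$.

The lower bound in (iii) also bears on the one-sample model. Correlation between $\gamma_1$ and $\gamma_2$ adds to the bias a term that, for a fixed reduced-form variance, does not depend on $\beta$. The bias relative to the benchmark of Montiel Olea and Pflueger (2013) therefore tends to $|m-1|$ in absolute value as $|\beta|\to\infty$. A design-free critical value for the exact one-sample bias cannot be smaller than $(\sqrt{a_\tau}+z_\alpha)^2$ either.

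## 5 Some Numerical Results

Table 1 compares the two approaches in the least favourable design of Theorem 3(iii), where $\ell\to1$ and $\kappa\propto e_1$. The entries are evaluations of $D$ and $\Phi$ and involve no simulation.

**Table 1.** Nagar and exact thresholds, $\alpha=0.05$.

| $\tau$ | Nagar threshold $1/\tau$ | $PB$ at that threshold | Nagar cv | RF of Nagar test | Exact threshold $a_\tau$ | $cv(\alpha,1,a_\tau)$ |
|---|---|---|---|---|---|---|
| 0.05 | 20 | 0.061 | 37.42 | 0.10 | 23.41 | 42.04 |
| 0.10 | 10 | 0.157 | 23.11 | 0.14 | 13.83 | 28.77 |
| 0.20 | 5 | 0.281 | 15.06 | 0.15 | 8.20 | 20.33 |

*Notes:* RF is the limiting rejection probability at $\mu^2=a_\tau$, on the boundary of $H_0$. The last column is rounded up.

The discrepancy is larger at $V\propto I_2$. There $PB=e^{-\mu^2}$, so $d_{0.1}=2.30$, whereas the Nagar bias is identically zero. The Nagar critical value is 3.00, and it is exceeded with probability 0.47 on the boundary of $H_0$. Theorem 3(ii) gives 8.06, close to the exact value 7.85 of Skeels and Windmeijer (2018). For $V\propto I_4$ it gives 10.37, against the value 10.27 tabulated by Stock and Yogo (2005). The closed form loses little in these cases.

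The application in KGW, taken from Marshall (2019), has two instruments. Its Nagar critical values, which lie between 6.3 and 6.9, are thus computed in the setting where the approximation can degenerate. Applying Theorem 3(ii) requires $\hat V$, and we have not re-analysed those data.

## 6 Several Regressors and Two-Step Estimation

### 6.1 Several regressors

With $p$ regressors and $k\ge p+1$ instruments, the limit of the estimator is $\tilde\beta=(\Gamma'\Gamma)^{-1}\Gamma'\gamma_1$. Here $\Gamma$ is a normal $k\times p$ matrix with mean $K$ of rank $p$. It is independent of $\gamma_1$, which has mean $K\beta$. So
$$\mathbb E[\tilde\beta]=M\beta,\qquad M=\mathbb E\left[(\Gamma'\Gamma)^{-1}\Gamma'K\right].$$
Homoskedastic first-stage errors give $\operatorname{var}(\operatorname{vec}\Gamma)=\Sigma\otimes V$, however heterogeneous the samples are.

**Theorem 4.** (i) *Suppose that $\operatorname{var}(\operatorname{vec}\Gamma)=\Sigma\otimes V$, with both factors positive definite. Then $\Sigma^{1/2}M\Sigma^{-1/2}$ is symmetric and its eigenvalues lie in $(0,D(a^*))$. They are at most 1 for every $K$ if and only if $\sum_{j>p}\lambda_j\ge\lambda_1$.*

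(ii) *Let $p=2$ and $k=3$. For every $C$ there are a mean $K$ and a positive definite $\operatorname{var}(\operatorname{vec}\Gamma)$ such that*
$$\lambda_{\min}(K'K)>C\operatorname{tr}\operatorname{var}(\operatorname{vec}\Gamma)\qquad\text{and}\qquad M_{12}>C.$$

By (ii), no threshold on this measure of strength bounds the exact bias uniformly over general variance matrices. The bias in the example comes from rare, nearly singular first stages.

### 6.2 The two-step estimator

The efficient estimator of KGW uses the weight matrix $(\hat V_{r,y}+\hat\beta^2\hat V_{r,x})^{-1}$. This matrix has a random limit, so Assumption 2 does not cover it. The limit of the estimator is
$$\tilde\beta_{2s}=\frac{\psi_x'W\psi_y}{\psi_x'W\psi_x},\qquad W=(\Sigma_1+\tilde\beta^2\Sigma_2)^{-1}.$$

**Proposition 1.** *There is a design with one regressor, $k=6$ and diagonal $\Omega$, $\Sigma_1$, $\Sigma_2$ in which $\beta>0$ and $\mathbb E[\tilde\beta_{2s}]<0$.*

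Diagonal designs arise with group indicators as instruments and group-specific variances. The instruments in the example are very weak, and the negative mean is small relative to $\beta$. It nonetheless shows that the sign guarantee of Theorem 1 does not pass to the second step.

## References

Abramowitz, M. and I. Stegun (1964): *Handbook of Mathematical Functions*, National Bureau of Standards.

Angrist, J. and A. Krueger (1992): "The Effect of Age at School Entry on Educational Attainment," *JASA*, 87.

Angrist, J. and A. Krueger (1995): "Split-Sample Instrumental Variables Estimates of the Return to Schooling," *JBES*, 13.

Bock, M. (1975): "Minimax Estimators of the Mean of a Multivariate Normal Distribution," *Annals of Statistics*, 3.

Borell, C. (1975): "The Brunn–Minkowski Inequality in Gauss Space," *Inventiones Mathematicae*, 30.

Choi, J., J. Gu and S. Shen (2018): "Weak-Instrument Robust Inference for Two-Sample Instrumental Variables Regression," *Journal of Applied Econometrics*, 33.

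Ehrhard, A. (1983): "Symétrisation dans l'espace de Gauss," *Mathematica Scandinavica*, 53.

Inoue, A. and G. Solon (2010): "Two-Sample Instrumental Variables Estimators," *Review of Economics and Statistics*, 92.

Kasenally, F., R. Guan and F. Windmeijer (2026): "Two-Sample IV: Efficient Estimation, Overidentification Testing, Weak-Instrument Tests and Inference," arXiv:2606.20240.

Klevmarken, N. A. (1982): "Missing Variables and Two-Stage Least-Squares Estimation from More than One Data Set," working paper.

Kwapień, S. (1994): "A Remark on the Median and the Expectation of Convex Functions of Gaussian Vectors," in *Probability in Banach Spaces 9*.

Lewis, D. and K. Mertens (2025): "A Robust Test for Weak Instruments for 2SLS with Multiple Endogenous Regressors," *Review of Economic Studies*, accepted manuscript.

Magnus, J. (1986): "The Exact Moments of a Ratio of Quadratic Forms in Normal Variables," *Annales d'Économie et de Statistique*, 4.

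Marshall, J. (2019): "The Anti-Democrat Diploma," *American Journal of Political Science*, 63.

Montiel Olea, J. L. and C. Pflueger (2013): "A Robust Test for Weak Instruments," *JBES*, 31.

Sawa, T. (1972): "Finite-Sample Properties of the k-Class Estimators," *Econometrica*, 40.

Skeels, C. and F. Windmeijer (2018): "On the Stock–Yogo Tables," *Econometrics*, 6.

Staiger, D. and J. Stock (1997): "Instrumental Variables Regression with Weak Instruments," *Econometrica*, 65.

Stock, J. and M. Yogo (2005): "Testing for Weak Instruments in Linear IV Regression," in *Identification and Inference for Econometric Models*.

Windmeijer, F. (2025): "The Robust F-Statistic as a Test for Weak Instruments," arXiv:2309.01637.

Ye, T., J. Shao and H. Kang (2021): "Debiased Inverse-Variance Weighted Estimator in Two-Sample Summary-Data Mendelian Randomization," *Annals of Statistics*, 49.

Zhao, Q., J. Wang, G. Hemani, J. Bowden and D. Small (2020): "Statistical Inference in Two-Sample Summary-Data Mendelian Randomization Using Robust Adjusted Profile Score," *Annals of Statistics*, 48.

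## Appendix

### A.1 Preliminaries

The factor $m$ is unchanged by rotating or rescaling $\gamma_2$, so we take $V$ diagonal. For $s\ge0$ put
$$q_j=\frac1{1+s\lambda_j},\qquad g=\frac s2\sum_j\kappa_j^2q_j,\qquad h=\frac12\sum_j\log(1+s\lambda_j),\qquad L=e^{-g-h}.$$
Completing the square gives $\mathbb E[\gamma_{2j}e^{-s\|\gamma_2\|^2/2}]=\kappa_jq_jL$. Since $\|x\|^{-2}=\frac12\int_0^\infty e^{-s\|x\|^2/2}ds$, Fubini's theorem yields
$$m=\int_0^\infty g\,e^{-g}\,e^{-h}\,\frac{ds}{s}.\tag{A.1}$$
So $m>0$ for $\kappa\ne0$. Writing $g=\frac s2\kappa'(I+sV)^{-1}\kappa$ and $e^{-h}=\det(I+sV)^{-1/2}$ shows, by dominated convergence, that $m$ is continuous in $\kappa$ and positive definite $V$.

For $\kappa\neq0$, $g$ is strictly increasing from $g(0)=0$. Let $s_*$ solve $g(s_*)=1$, and set $s_*=\infty$ if there is no solution.

For $\kappa=\rho e_1$, the substitution $u=1-q_1$ turns (A.1) into
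$$m(\rho e_1,V)=\frac a2\int_0^1e^{-au/2}f(u)\,du,\qquad a=\frac{\rho^2}{\lambda_1},\tag{A.2}$$
where
$$f(u)=(1-u)^{-1/2}\prod_{j\ge2}\left(\frac{1-u}{1-u+u\lambda_j/\lambda_1}\right)^{1/2}.$$

Next consider $D$. With $x=\sqrt a$ and $I(x)=\int_0^xe^{t^2/2}dt$,
$$\frac{d}{dx}D(x^2)=x-(x^2-1)e^{-x^2/2}I(x)=x-\frac{x^2-1}{x}D(x^2).$$
This is positive for $x\le1$. For $x>1$ it has the sign of $xe^{x^2/2}/(x^2-1)-I(x)$. That function has derivative $-2e^{x^2/2}/(x^2-1)^2$ and so falls from $+\infty$ to $-\infty$. Hence $D$ increases strictly up to a point $a^*$ and decreases strictly after it. Its first integral form gives $D(a)\to1$ as $a\to\infty$. The sign of the derivative also gives
$$D(a)\ge\frac{a}{a-1}\qquad\text{for } a\ge a^*.\tag{A.3}$$

### A.2 Proof of Theorem 2(i) and Theorem 1

**Theorem 2(i).** The function
$$R(s)=\frac{2g}{sq_1}=\sum_j\kappa_j^2\,\frac{1+s\lambda_1}{1+s\lambda_j}$$
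is bounded and nondecreasing, with $R(0)=\|\kappa\|^2$. Let $\rho^2=R(s_*)$, taken as a limit if $s_*=\infty$. Let $\tilde g=\rho^2sq_1/2$, the function $g$ that belongs to $\rho e_1$.

The function $\tilde g$ is increasing and agrees with $g$ at $s_*$. Therefore
$$g\le\tilde g\le1\quad\text{for } s<s_*,\qquad 1\le\tilde g\le g\quad\text{for } s>s_*.$$
Now $xe^{-x}$ increases on $[0,1]$ and decreases on $[1,\infty)$. So $ge^{-g}\le\tilde ge^{-\tilde g}$ for every $s$. As $h$ does not depend on $\kappa$, the claim follows from (A.1).

**Theorem 1(i).** In (A.2), $f(u)<(1-u)^{-1/2}$ on $(0,1)$. Hence $m(\kappa,V)\le m(\rho e_1,V)<D(\rho^2/\lambda_1)$, with $\rho^2/\lambda_1\ge\mu^2/\ell$. The shape of $D$ gives the bound.

**Theorem 1(ii).** Suppose $\operatorname{tr}V\ge2\lambda_1$. For $\epsilon>0$, Stein's identity gives
$$\mathbb E\left[\frac{(\gamma_2-\kappa)'\gamma_2}{\|\gamma_2\|^2+\epsilon}\right]=\mathbb E\left[\frac{(\|\gamma_2\|^2+\epsilon)\operatorname{tr}V-2\gamma_2'V\gamma_2}{(\|\gamma_2\|^2+\epsilon)^2}\right]\ge0.$$
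The left-hand integrand is dominated by $1+\|\kappa\|/\|\gamma_2\|$. Letting $\epsilon\to0$ gives $1-m\ge0$.

Conversely, $f$ in (A.2) is bounded and smooth near zero, with $f(0)=1$ and $f'(0)=1-\operatorname{tr}V/(2\lambda_1)$. As $\rho\to\infty$,
$$m(\rho e_1,V)=1+\frac{2\lambda_1-\operatorname{tr}V}{\rho^2}+O(\rho^{-4}).$$
This exceeds one for large $\rho$ if $\operatorname{tr}V<2\lambda_1$.

**Theorem 1(iii).** Normalize $\operatorname{tr}V=1$. Put $a=\mu^2$, $p_j=\kappa_j^2/a$, $r_j=1-q_j$ and $H=\sum_j\lambda_jr_j$. Then
$$\frac{2g}{s}=a\sum_jp_jq_j,\qquad 2g'=a\sum_jp_jq_j^2,\qquad 2h'=1-H.$$
Since $\int_0^\infty(g'+h')L\,ds=1$, (A.1) gives
$$(1+a)m-a=\frac a2\sum_jp_j\int_0^\infty\big[r_j(aq_j-1)+H\big]L\,ds.\tag{A.4}$$

We show that each integral is positive. Fix $j$ and drop the subscript. The function $2r^3L$ vanishes at $0$ and at $\infty$, and $r'=\lambda q^2$. Integrating its derivative gives
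$$\int_0^\infty\big[r^3(1-H)+2r^3g'-6\lambda r^2q^2\big]L\,ds=0.$$
Add this to the $j$th integral in (A.4), and discard the nonnegative term $2r^3g'$. The factor multiplying $L$ becomes
$$r(aq-1+r^2)+H(1-r^3)-6\lambda r^2q^2.$$
For $a\ge2$ we have $aq-1+r^2\ge q^2$. Also $H\ge\lambda r$ and $1-r^3=q(1+r+r^2)$. The factor is therefore at least
$$rq^2+\lambda rq\,(1-5r+7r^2).$$
This is positive for $s>0$, because the quadratic has discriminant $-3$. Hence $m>a/(1+a)$.

For $V=I_k/k$ and $k\to\infty$, we have $g\to as/2$ and $h\to s/2$. For $k\ge4$ the integrand in (A.1) is at most $\frac a2(1+s/4)^{-2}$. So $m\to a/(1+a)$.

**Theorem 1(iv).** The bounds follow from (i) and (iii), since $\ell\le1$. Take
$$V_\epsilon=\operatorname{diag}(1,\epsilon,\dots,\epsilon),\qquad\kappa_\epsilon=\mu\sqrt{\operatorname{tr}V_\epsilon}\;e_1.\tag{A.5}$$
By (A.2) and dominated convergence, $m(\kappa_\epsilon,V_\epsilon)\to D(\mu^2)$ as $\epsilon\to0$. For each $k$ the designs with a given $\mu^2$ form a connected set, so the values of $m$ form an interval with upper end $D(\mu^2)$. By (iii), the lower ends tend to $\mu^2/(1+\mu^2)$. ∎

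### A.3 Proof of Theorem 2(ii) and (iii)

**(ii)** Regard $m$ as a function of $w_j=\kappa_j^2$ on the simplex $\sum_jw_j=\rho^2$, and fix a minimizer. Differentiating (A.1) gives $\partial m/\partial w_j=\Lambda(\lambda_j)$, where
$$\Lambda(v)=\frac12\int_0^\infty\frac{(1-g)L}{1+sv}\,ds.$$
At the minimizer, $w_j>0$ implies $\Lambda(\lambda_j)=\min_i\Lambda(\lambda_i)$. For $v,v'>0$,
$$\Lambda(v')-\Lambda(v)=\frac{v'-v}2\,J(v,v'),\qquad J(v,v')=\int_0^\infty\frac{(g-1)\,sL}{(1+sv)(1+sv')}\,ds.$$

Suppose $w_j>0$ and $\lambda_k<\lambda_j<\lambda_1$. Then $\Lambda(\lambda_j)\le\Lambda(\lambda_k)$, so $J(\lambda_k,\lambda_j)\le0$. The integrand of $J(\lambda_j,\lambda_1)$ is that of $J(\lambda_k,\lambda_j)$ multiplied by
$$\omega(s)=\frac{1+s\lambda_k}{1+s\lambda_1},$$
which is positive and strictly decreasing. We have $(g-1)\{\omega(s)-\omega(s_*)\}<0$ for $s\ne s_*$, with $\omega(\infty)=\lambda_k/\lambda_1$. Therefore
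$$J(\lambda_j,\lambda_1)<\omega(s_*)\,J(\lambda_k,\lambda_j)\le0.$$
This gives $\Lambda(\lambda_1)<\Lambda(\lambda_j)$, a contradiction. So the minimizer puts weight only on the eigenvalues $\lambda_1$ and $\lambda_k$. Moving weight within an eigenspace leaves $m$ unchanged, which proves the claim.

**(iii)** If $m(\kappa,V)>1+\tau$, part (i) gives a vector in the plane that is at least as long and also has $m>1+\tau$. If $m(\kappa,V)<1-\tau$, part (ii) gives one of the same length with $m<1-\tau$. This proves the reduction to the plane.

If $m>1+\tau$, Theorem 1(i) gives $\mu^2<\ell a_\tau$. If $m<1-\tau$, then either $\mu^2<2<1/\tau-1$, or Theorem 1(iii) gives $\mu^2<1/\tau-1$. This proves the bound on $d_\tau(V)$.

By (A.3), $a_\tau\ge1+1/\tau$, so $d_\tau(V)\le a_\tau$. For any $\mu^2\in(a^*,a_\tau)$, the design (A.5) has $m>1+\tau$ when $\epsilon$ is small. Hence the supremum equals $a_\tau$. ∎

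### A.4 Proof of Theorem 3

Let $P_0$ be the standard normal measure on $\mathbb R^k$, and write $\Psi(A)=\Phi^{-1}(P_0(A))$. We use two known inequalities.

- Ehrhard (1983): for convex sets $A,B$ and $\theta\in[0,1]$, $\ \Psi(\theta A+(1-\theta)B)\ge\theta\Psi(A)+(1-\theta)\Psi(B)$.
- The Gaussian isoperimetric inequality (Borell, 1975): if $A^u$ is the $u$-neighbourhood of a Borel set $A$, then $\Psi(A^u)\ge\Psi(A)+u$.

The idea of comparing the quantiles and moments of a convex function through Ehrhard's inequality is due to Kwapień (1994).

**(i)** Normalize $\operatorname{tr}V=1$ and write $\|\gamma_2\|=\|\kappa+V^{1/2}\xi\|$, with $\xi\sim P_0$. This function of $\xi$ is convex and $\sqrt l$-Lipschitz. Let $Q$ be the inverse of $t\mapsto\Phi^{-1}(P(\|\gamma_2\|\le t))$. Applied to the sublevel sets, the two inequalities show that $Q$ is convex and $\sqrt l$-Lipschitz. It is also positive and increasing.

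For a standard normal $Z$, $Q(Z)$ has the law of $\|\gamma_2\|$. So $Q(z_\alpha)$ is the upper $\alpha$ quantile of $\|\gamma_2\|$, and $\mathbb E[Q(Z)^2]=1+\mu^2\le1+d$.

Put
$$b^2=d+1-l+l\,\Phi(-\sqrt{d/l}),\qquad t=b+z_\alpha\sqrt l,$$
and suppose that $Q(z_\alpha)>t$. Let $\sigma\in[0,\sqrt l]$ be a subgradient of $Q$ at $z_\alpha$. Then
$$1+d\ge\mathbb E[Q(Z)^2]>G(\sigma),\qquad G(\sigma)=\mathbb E\big[(t+\sigma(Z-z_\alpha))_+^2\big].$$
The function $G$ is convex. Since $z_\alpha\ge1$ and $b\ge\sqrt d\ge\sqrt l$,
$$\tfrac12G'(\sqrt l)=\sqrt l\,\Phi(b/\sqrt l)-z_\alpha\mathbb E[(b+\sqrt lZ)_+]\le\sqrt l-z_\alpha b\le0.$$
Hence $G(\sigma)\ge G(\sqrt l)$. For $x\ge0$, with $\phi$ the normal density,
$$\mathbb E[(Z-x)_+^2]=(1+x^2)\Phi(-x)-x\phi(x)\le\Phi(-x).$$
It follows that
$$G(\sqrt l)\ge b^2+l-l\,\Phi(-b/\sqrt l)\ge1+d,$$
a contradiction. So $Q(z_\alpha)^2\le t^2=cv(\alpha,l,d)$.

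**(ii)** Under $H_0$, continuity of $m$ gives $|m(\kappa,\hat V)-1|>\tau$ with probability tending to one. On that event $d_\tau(\hat V)\ge\kappa'\kappa/\operatorname{tr}\hat V$, and the right-hand side tends to $\mu^2$ in probability. The function $cv$ is continuous, and increasing in $d$ for $d\ge1$. So
$$cv(\alpha,\hat\ell,\hat d)\ge cv(\alpha,\ell,\max\{1,\mu^2\})-o_p(1).$$
The limit law of $\hat F_{\rm eff}$ is continuous, and (i) gives the result.

**(iii)** Under $H_0$ we have $\mu^2\le a_\tau$, so (i) applies with $l=1$ and $d=a_\tau$.

For the converse, let $C<(\sqrt{a_\tau}+z_\alpha)^2$. Choose $\mu^2\in(a^*,a_\tau)$ with $(\mu+z_\alpha)^2>C$. For small $\epsilon$ the design (A.5) satisfies $H_0$. As $\epsilon\to0$, its limiting rejection probability tends to $P((\mu+Z)^2>C)$, which exceeds $\alpha$. ∎

### A.5 Proof of Theorem 4

We first record a moment bound. Let $\sigma_{\min}$ be the smallest singular value of $\Gamma$, and suppose $\operatorname{var}(\operatorname{vec}\Gamma)\succeq\epsilon^2I$. Each row of $(\Gamma'\Gamma)^{-1}\Gamma'$ has length equal to the reciprocal of the distance from one column of $\Gamma$ to the span of the others. Given the other columns, that distance is the length of a normal vector of dimension $k-p+1\ge2$, with variance at least $\epsilon^2I$. Hence
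$$\mathbb E\big[\sigma_{\min}^{-3/2}\big]\le C_{k,p}\,\epsilon^{-3/2}.\tag{A.6}$$
In particular, $M$ exists.

**(i)** Replacing $\Gamma$ by $\Gamma\Sigma^{-1/2}$ replaces $M$ by $\Sigma^{1/2}M\Sigma^{-1/2}$. We may therefore take $\Sigma=I_p$.

*Symmetry.* For $\delta>0$ let $F=\frac12\log\det(\Gamma'\Gamma+\delta I)$, whose gradient is $\Gamma(\Gamma'\Gamma+\delta I)^{-1}$. By Stein's identity, entry $(a,b)$ of $\mathbb E[(\Gamma'\Gamma+\delta I)^{-1}\Gamma'(\Gamma-K)]$ equals
$$\sum_{i,j}V_{ij}\,\mathbb E\left[\frac{\partial^2F}{\partial\Gamma_{ia}\,\partial\Gamma_{jb}}\right],$$
which is symmetric in $a$ and $b$. The matrix $(\Gamma'\Gamma+\delta I)^{-1}\Gamma'\Gamma$ is symmetric too, and so is $\mathbb E[(\Gamma'\Gamma+\delta I)^{-1}\Gamma'K]$. Letting $\delta\to0$, with domination from (A.6), shows that $M$ is symmetric.

*Eigenvalues.* Multiplying $\Gamma$ on the right by an orthogonal matrix preserves its variance, so it suffices to bound $M_{11}$. Let the columns of $U$ be an orthonormal basis for the orthogonal complement of columns $2,\dots,p$ of $\Gamma$. These columns are independent of the first. Partitioned regression then gives
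$$M_{11}=\mathbb E\big[m(U'K_1,\,U'VU)\big],\tag{A.7}$$
where $K_1$ is the first column of $K$. Since $U'K_1\ne0$ almost surely, Theorem 1(i) gives $0<M_{11}<D(a^*)$.

*Attenuation.* By interlacing, the eigenvalues $\nu_1\geq\nu_2\geq\cdots$ of $U'VU$ satisfy $\nu_1\le\lambda_1$ and $\sum_{i\ge2}\nu_i\ge\sum_{j>p}\lambda_j$. If $\sum_{j>p}\lambda_j\ge\lambda_1$, Theorem 1(ii) gives $M_{11}\le1$.

Otherwise take $K=(\rho e_1,Te_2,\dots,Te_p)$ and let $T\to\infty$. By (A.7) and bounded convergence, $M_{11}$ tends to the value of $m$ for mean $(\rho,0,\dots,0)'$ and variance $\operatorname{diag}(\lambda_1,\lambda_{p+1},\dots,\lambda_k)$. By the proof of Theorem 1(ii), this exceeds one for large $\rho$.

**(ii)** Fix $\theta>0$ and $0<\delta<\theta$. Let $\zeta$ and the entries of $E$ be independent standard normals, put $t=\theta+\zeta$, and take
$$\Gamma=\Gamma_0+\epsilon E,\qquad\Gamma_0=\begin{pmatrix}t&\zeta\\ \delta&t\\0&0\end{pmatrix},\qquad K=\begin{pmatrix}\theta&0\\ \delta&\theta\\0&0\end{pmatrix}.$$
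The upper block of $\Gamma_0$ has determinant $t^2-\delta t+\delta\theta$. This is positive for all $t$ and grows quadratically. So the smallest singular value of $\Gamma_0$ is at least some $c_0>0$, uniformly in $\zeta$.

On the event $\{\epsilon\|E\|\le c_0/2\}$, the matrix $(\Gamma'\Gamma)^{-1}\Gamma'$ is bounded. By Hölder's inequality and (A.6), the complement contributes to $M$ at most a constant times $\epsilon^{-1}P(\epsilon\|E\|>c_0/2)^{1/3}$, which tends to zero. Hence
$$\lim_{\epsilon\to0}M_{12}=\theta\,\mathbb E\left[\frac{\theta-t}{t^2-\delta t+\delta\theta}\right].$$

Now let $\delta\to0$. The contribution of $|t|>\theta/2$ stays bounded. On $|t|\le\theta/2$ the integrand is positive and tends to $(\theta-t)/t^2$, so by Fatou's lemma this contribution diverges. Meanwhile $\lambda_{\min}(K'K)/\operatorname{tr}\operatorname{var}(\operatorname{vec}\Gamma)$ tends to $\theta^2/3$. Choose $\theta$ large, then $\delta$ small, then $\epsilon$ small. ∎

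### A.6 Proof of Proposition 1

For $\sigma\ge1$ take $\beta=\sigma$, $c=(1,0,\dots,0)'$ and
$$\Sigma_2=I_6,\qquad\Sigma_1=\operatorname{diag}(\sigma^2,I_4,4),\qquad\Omega=\operatorname{diag}(\sigma^{-1},I_4,\sigma^{-1}).$$
Write $\psi_x=(x_1,x_A',x_B)'$ and $\psi_y=(\sigma u,y_A',y_B)'$. Here $x_1$ and $u$ are $\mathcal N(1,1)$, $x_A$ and $y_A$ are $\mathcal N(0,I_4)$, $x_B\sim\mathcal N(0,1)$ and $y_B\sim\mathcal N(0,4)$. All are independent, with laws that do not depend on $\sigma$.

Let $S=x_A'y_A$. The two steps are
$$\tilde\beta=\frac{x_1u+S+x_By_B/\sigma}{\|x_A\|^2+(x_1^2+x_B^2)/\sigma},\qquad\tilde\beta_{2s}=\frac{w_1\sigma x_1u+w_AS+w_Bx_By_B}{w_1x_1^2+w_A\|x_A\|^2+w_Bx_B^2},$$
where $w_1=(\sigma^2+\tilde\beta^2)^{-1}$, $w_A=(1+\tilde\beta^2)^{-1}$ and $w_B=(4+\tilde\beta^2)^{-1}$.

Apply the arithmetic–geometric mean inequality to the first term of $\tilde\beta_{2s}$ and Cauchy–Schwarz to the rest. Since $\sigma^2w_1\le1$ and $w_B\le w_A$,
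$$|\tilde\beta_{2s}|\le\frac{|u|(1+|\tilde\beta|)+\|y_A\|+|y_B|}{\|x_A\|},\qquad|\tilde\beta|\le\frac{|x_1u|+|S|+|x_By_B|}{\|x_A\|^2}.$$
In four dimensions $\mathbb E\|x_A\|^{-3}<\infty$, so these bounds give an integrable envelope that is free of $\sigma$.

As $\sigma\to\infty$, we have $\sigma w_1\to0$ and $\tilde\beta\to b=(x_1u+S)/\|x_A\|^2$. The limit $b$ does not involve $y_B$, which has mean zero. Dominated convergence gives
$$\mathbb E[\tilde\beta_{2s}]\to\mathbb E\big[S\,\eta(b^2)\big],\qquad\eta(v)=\left(\|x_A\|^2+x_B^2\,\frac{1+v}{4+v}\right)^{-1}.$$

Condition on $x_A$ and $x_B$. Then $\eta$ is strictly decreasing almost surely, and $S$ is symmetric and independent of $x_1u$. Pairing $S$ with $-S$ shows that the conditional mean of $S\eta(b^2)$ given $x_1u$ is an odd function of $x_1u$, negative for $x_1u>0$. Given $|x_1|$ and $|u|$, the sign of $x_1u$ has mean $\tanh|x_1|\tanh|u|>0$. The limit is therefore negative, and $\mathbb E[\tilde\beta_{2s}]<0<\beta$ for all large $\sigma$. ∎
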